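# Stability of the Variational Inequality Property: Semicontinuity or a Potential

Claude

*Autonomous unpublished manuscript*

**Abstract:** A mapping has the variational inequality property if its variational inequality is solvable on every nonempty compact convex subset of its domain. We determine when this property survives perturbation for *tame* mappings on an open convex subset of $\mathbb R^n$. This class contains every locally bounded single-valued semialgebraic mapping, continuous or not, and the convex compact-valued semialgebraic submappings of its Filippov regularization. For $n\ne2$, the property survives the addition of every continuous gradient if and only if the mapping is upper semicontinuous or its support function bounds the directional derivatives of a locally Lipschitz function. In the single-valued case, the mapping must be continuous or a field of supergradients. This dichotomy is false for $n=2$. For $n\ge2$, the property survives every continuous perturbation if and only if the tame mapping is upper semicontinuous.

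**Key words:** *variational inequality property, perturbation, discontinuous mapping, semialgebraic mapping, supergradient*

**Mathematics Subject Classification:** *49J40; 90C31; 47J20.*

## 1 Introduction

For a set-valued mapping $F$ and a closed convex set $D\subset\mathbb R^n$, the variational inequality $\mathrm{VI}(F,D)$ asks for $x\in D$ and $\xi\in F(x)$ with
$$\langle \xi,y-x\rangle\ge0,\quad\forall\,y\in D. \tag{1.1}$$
Its solution set is written $\mathrm{Sol}(F,D)$. Following He [9], we say that $F$ has the *variational inequality property* if (1.1) is solvable for every nonempty compact convex subset $D$ of its domain. This hypothesis separates existence on bounded sets from coercivity. Li and He [16] use it to study perturbed problems without monotonicity.

There are many sufficient conditions for existence on compact sets. The classical one is continuity [8], or upper semicontinuity with compact convex values. Others allow discontinuities: quasimonotonicity with hemicontinuity [2], direction-preserving conditions [10], almost continuity [18], and the existence of a potential that can be minimized. A perturbation theory needs to know which of these survive when a term is added to $F$. The question already arises in [16, Theorem 3.3]. Its proof uses the variational inequality property of $F-\varepsilon q$, whereas only that of $F$ is assumed, and Example 3.6 below shows that the difference matters.

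Necessary conditions are known in other settings. For the Minty problem, solvability on all compact convex subsets characterizes proper quasimonotonicity [13], and solvability under all constant perturbations characterizes monotonicity [14]. For bounded linear operators on a Hilbert space, Ernst and Théra [4] proved that solvability on all bounded closed convex sets is equivalent to Brezis pseudomonotonicity. We know of no corresponding characterization for problem (1.1) with discontinuous nonlinear mappings.

This paper gives such a characterization for the tame mappings of Definition 2.1. Theorem 3.1 shows that for $n\ne2$ exactly two mechanisms are stable under perturbation by gradients: the fixed point theorem and the minimization of a potential. They cannot be combined. For $n\ge3$, a failure of upper semicontinuity at one point and a nonzero curl anywhere else, however small and remote, allow a gradient to destroy solvability. Proposition 3.3 shows that the plane is a true exception. Theorem 3.5 treats arbitrary continuous perturbations and is a converse of the classical existence theorem.

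The proof hides a saddle point in the discontinuity and replaces the remaining minimum by a closed curve with nonzero circulation. Trading two critical points for a circle is Asimov's round handle construction [1]. The role of circulation along closed orbits goes back to Sullivan [19], and a related flexibility of non-Lagrangian submanifolds appears in [15].

## 2 Preliminary Results

Throughout, $\Omega\subset\mathbb R^n$ is open and convex, $\mathbb R_+=[0,\infty)$, and set-valued mappings have nonempty compact convex values. A mapping *is a gradient* if it equals $\nabla f$ almost everywhere for some locally Lipschitz $f$. We write $\sigma_A(v)=\max_{\zeta\in A}\langle\zeta,v\rangle$.

### 2.1 Tame Mappings

*Definable* refers to a fixed o-minimal structure on the real field; the reader may take it to mean semialgebraic. We use monotonicity, $C^k$ cell decomposition, curve selection and the elementary theory of dimension [3]. In particular, the frontier of a nonempty definable set has smaller dimension than the set.

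Let $F:\Omega\rightrightarrows\mathbb R^n$ be definable, locally bounded and single-valued on a dense set. Then $F$ is single-valued and $C^1$ outside a relatively closed definable set $\Sigma$ of dimension less than $n$. Put
$$L(x):=\{\lim F(x_k):x_k\notin\Sigma,\ x_k\to x\},\qquad \bar F(x):=\operatorname{conv}L(x).$$
The mapping $\bar F$ is the Filippov regularization of $F$ [6]. It is upper semicontinuous and equals $F$ outside $\Sigma$.

**Definition 2.1.** Such a mapping $F$ is *tame* if each value $F(x)$ is a singleton or a subset of $\bar F(x)$.

Every locally bounded definable single-valued mapping is tame. The two conditions of the dichotomy are as follows.

**(U)** $F$ is upper semicontinuous on $\Omega$.

**(P)** There is a locally Lipschitz $f:\Omega\to\mathbb R$ such that
$$\limsup_{s\downarrow0}\frac{f(x+sv)-f(x)}s\le\sigma_{F(x)}(v),\quad\forall\,x\in\Omega,\ v\in\mathbb R^n.$$

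Condition (P) is a variant of the notion of an upper convexificator [12]. For a tame mapping, $\bar F\subset F$ implies $F=\bar F$. Hence, if (U) fails, then $\bar F(x)\not\subset F(x)$ at some $x\in\Sigma$.

**Proposition 2.2.** *If (U) holds, then $F+q$ has the variational inequality property for every continuous $q$. If (P) holds, then $F+\nabla g$ has this property for every $g\in C^1(\Omega)$.*

*Proof.* The first assertion is classical; see [16, Proposition 2.4]. For the second, let $x$ minimize $f+g$ on $D$. Then $\max_{\xi\in F(x)}\langle\xi+\nabla g(x),y-x\rangle\ge0$ for all $y\in D$. The minimax theorem gives one $\xi$ that serves for all $y$. □

**Lemma 2.3.** *Let $F$ be tame, and let $F+c$ have the variational inequality property for every $c\in\mathbb R^n$. If $x+sv\notin\Sigma$ for small $s>0$ and $\xi=\lim_{s\downarrow0}F(x+sv)$, then $\langle\xi,v\rangle\le\sigma_{F(x)}(v)$.*

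*Proof.* Otherwise choose $c$ with $\sigma_{F(x)}(v)<-\langle c,v\rangle<\langle\xi,v\rangle$, and let $D=[x,x+\delta v]$ with $\delta$ small. For $F+c$, inequality (1.1) fails at $x$ with $y=x+\delta v$. At every other point of $D$ it fails with $y=x$. □

When $0\in\Sigma$, let $\Lambda$ be the set of limits of $(x_k/\|x_k\|,F(x_k))$ with $x_k\to0$ and $x_k\notin\Sigma$. This set is compact and projects onto $L(0)$. By a diagonal argument, it also contains every limit of $(x_k/\|x_k\|,\zeta_k)$ with $0\ne x_k\to0$ and $\zeta_k\in L(x_k)$.

**Lemma 2.4.** *Let $n\ge2$. There is an open dense set $V\subset\mathbb S^{n-1}$ such that, for each $v\in V$, a small truncated open cone around $v$ misses $\Sigma$, and exactly one vector $\ell(v)$ satisfies $(v,\ell(v))\in\Lambda$.*

*Proof.* Apply the frontier inequality to the sets
$$\{(\|x\|,x/\|x\|):0\ne x\in\Sigma\},\qquad\{(\|x\|,x/\|x\|,F(x)):x\notin\Sigma\}.$$
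It shows that the limiting directions of $\Sigma$ form a set of dimension at most $n-2$, and that $\dim\Lambda\le n-1$. So the directions with an infinite fibre in $\Lambda$ also form a set of dimension at most $n-2$. Remove the closures of these two sets from the sphere. For each remaining $v$, the fibre is finite. It is also connected, being the decreasing intersection of the closures of the images of truncated cones under the continuous mapping $F$. □

The next lemma allows us to work with $\bar F$ away from one point.

**Lemma 2.5.** *Let $F$ be tame. Let $\Pi$ be a linear subspace of dimension $m$ with $\dim(\Sigma\cap\Pi)<m$, and let $\pi$ be the orthogonal projection onto $\Pi$. Let $D\subset\Omega\cap\Pi$ be a compact convex neighborhood of $0$ in $\Pi$, and let $M$ bound $F$ on $D$. Suppose that a continuous $q:\Pi\to\Pi$ satisfies*
$$0\notin\pi F(0)+q(0),\qquad 0\notin\pi\bar F(x)+q(x)\ \text{ on }D\setminus\{0\},\qquad\langle q(x),x\rangle>M\|x\|\ \text{ on }\partial D. \tag{2.1}$$
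*Then $\mathrm{Sol}(F+\tilde q,D)=\emptyset$ for some continuous $\tilde q:\mathbb R^n\to\mathbb R^n$. If $q$ is a gradient, then $\tilde q$ can be chosen to be a gradient.*

*Proof.* Choose a smooth positive nondecreasing function $\delta(s)\le s$ on $(0,\infty)$ such that (2.1) persists whenever $q(x)$ is changed by at most $2\delta(\|x\|)$ for $x\ne0$. This is possible by upper semicontinuity of $\bar F$ and compactness.

By approximation in the strong topology [11, Chapter 2], there is a continuous $q_1$, smooth off $0$, with $\|q_1(x)-q(x)\|\le\delta(\|x\|)$. It can be taken to be a gradient if $q$ is one. Put $\rho(s)=s^{-1}\int_0^s\delta$, and for $c\in\Pi$ with $\|c\|<1$ put
$$q_c(x):=q_1(x)+\nabla\big(\rho(\|x\|)\langle c,x\rangle\big)=q_1(x)+A(x)c .$$
For $x\ne0$, the symmetric matrix $A(x)$ has eigenvalues $\rho(\|x\|)$ and $\delta(\|x\|)$. So it is invertible, and $q_c$ satisfies (2.1).

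Let $x$ solve $\mathrm{VI}(F+q_c\circ\pi,D)$. Testing with $y=0$ shows that $x\notin\partial D$, so $0\in\pi F(x)+q_c(x)$. By (2.1), $x\ne0$ and $F(x)\not\subset\bar F(x)$. Thus $x\in\Sigma$, the value $F(x)$ is a singleton, and
$$c=-A(x)^{-1}(\pi F(x)+q_1(x)).$$
The nonzero points of $\Sigma\cap\Pi$ at which $F$ is single-valued form finitely many cells of dimension less than $m$, on each of which $F$ is $C^1$. These vectors $c$ therefore form a null set. Take $\tilde q=q_c\circ\pi$ for any other $c$. □

### 2.2 Closing a Saddle by a Circle

In this subsection $m\ge2$.

**Definition 2.6.** A *saddle model* is a Lipschitz function $H$ near $0\in\mathbb R^m$, smooth off $0$ and with $H(0)=0$, that has the following two properties.

(a) There is a vector field $E$, smooth off $0$, such that $\|E(x)\|\le C\|x\|$, $\langle E(x),x\rangle>0$ and $\langle\nabla H(x),E(x)\rangle=H(x)$ for small $x\ne0$.

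(b) There are arbitrarily small compact convex neighborhoods of $0$ with a smooth boundary $S$ as follows. The field $E$ points strictly outward on $S$. The function $H|_S$ has no critical point with $H=0$. It has exactly two with $H<0$, and these are nondegenerate, of Morse indices $0$ and $1$.

**Lemma 2.7.** *Let $H$ be a saddle model and $B$ a small open ball centered at $0$. There is a function $\Phi$ on $\mathbb R^m$, smooth off $0$ and equal to $H$ near $0$, with the following properties. Outside $B$, $\langle\nabla\Phi(x),x\rangle>0$. The critical points of $\Phi$ in $\mathbb R^m\setminus\{0\}$ form a circle $\Gamma\subset B$. Near $\Gamma$ there are coordinates $(\theta,z)\in\mathbb S^1\times\mathbb R^{m-1}$ in which $\Phi=\mathrm{const}+\|z\|^2$.*

*Proof.* Take $S\subset\frac12B$. By a convex combination with the field $x$, modify $E$ outside $\frac12B$ so that $E(x)=x$ outside $B$. Every nonzero orbit of $E$ runs from $0$ to infinity and crosses $S$ exactly once. This gives coordinates $(r,\omega)\in(0,\infty)\times S$ with $E=r\partial_r$. For $r\le1$ we have $H=r\varphi(\omega)$, where $\varphi=H|_S$.

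Choose a smooth $\chi$ with $\chi=0$ on $[0,\frac12]$, $\chi''>0$ on $(\frac12,\infty)$, and $\chi(1),\chi'(1)>\max|\varphi|$. Put
$$\Phi_1:=r\varphi(\omega)+\chi(r).$$
For $r\ge1$, both $\Phi_1$ and $\partial_r\Phi_1$ are positive. The critical points satisfy $d\varphi(\omega)=0$ and $\chi'(r)=-\varphi(\omega)$. So there are exactly two, and they are nondegenerate, of indices $0$ and $1$. Their values $\chi(r)-r\chi'(r)$ are negative.

Let $c<0$ exceed both critical values. By Morse theory, the compact set $N=\{\Phi_1\le c\}\subset B\setminus\{0\}$ is a ball with one $1$-handle attached. Being orientable, it is diffeomorphic to $\mathbb S^1\times\{\|z\|\le1\}$. By uniqueness of collars [11, Chapter 8], the diffeomorphism can be chosen so that $\Phi_1=c-1+\|z\|^2$ near $\partial N$. Define $\Phi$ by this formula on $N$ and by $\Phi_1$ elsewhere. □

Let $G$ be a set-valued mapping near $0\in\mathbb R^m$. We say that $G$ *admits a saddle with value $\xi$* if there are

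- a local $C^1$ diffeomorphism $\Theta$ with $\Theta(0)=0$ and $D\Theta(0)=I$,
- a $C^1$ function $g_0$ with $\nabla g_0(0)=-\xi$, and
- a saddle model $H$,

such that
$$0\notin D\Theta(x)^{T}G(\Theta(x))+\nabla g_0(x)+\mathbb R_+\nabla H(x)\quad\text{for all small }x\ne0. \tag{2.2}$$

**Lemma 2.8.** *Let $G$ be upper semicontinuous on an open convex neighborhood of $0\in\mathbb R^m$ and single-valued outside a null set $Z$. Suppose that $G$ is not a gradient and admits a saddle with value $\xi$. Then its domain contains a compact convex neighborhood $D$ of $0$ with the following property. For every $M$ there is $g\in C^1(\mathbb R^m)$ such that*
$$\nabla g(0)=-\xi,\qquad0\notin G(x)+\nabla g(x)\ \text{ on }D\setminus\{0\},\qquad\langle\nabla g(x),x\rangle>M\|x\|\ \text{ on }\partial D.$$

*Proof.* Choose $D$ so that $G$ is not a gradient on $\operatorname{int}D$, and take a small ball $B\subset\operatorname{int}D$. Since $D\Theta(0)=I$, a cutoff turns $\Theta$ into a $C^1$ diffeomorphism of $\mathbb R^m$ that is unchanged near $0$ and is the identity outside $B$. Take $\Phi$ from Lemma 2.7, and compose $\Phi$ and $g_0$ with $\Theta^{-1}$. The properties of $\Phi$ persist, now with $C^1$ coordinates near $\Gamma$. Condition (2.2) becomes
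$$0\notin G(x)+\nabla g_0(x)+\mathbb R_+\nabla\Phi(x) \tag{2.3}$$
for small $x\ne0$.

*Step 1: giving the circle nonzero circulation.* Put $O=\operatorname{int}D\setminus\{0\}$. Let $\mathcal C$ be the family of images of $\Gamma$ under compactly supported diffeomorphisms of $O$. We claim that some curve of $\mathcal C$ meets $Z$ in a set of zero length and has $\oint G\ne0$.

Suppose not, and let $\Gamma'\in\mathcal C$ have distance $d$ from $\mathbb R^m\setminus O$. Its translates by vectors shorter than $d$ belong to $\mathcal C$. By Fubini's theorem, almost all of them meet $Z$ in zero length. Hence $\oint_{\Gamma'}G_\varepsilon=0$ for every mollification $G_\varepsilon$ of radius $\varepsilon<d$. Varying $\Gamma'$ by the flow of an arbitrary compactly supported vector field gives
$$(DG_\varepsilon-DG_\varepsilon^T)\tau=0\quad\text{along }\Gamma',$$
where $\tau$ is the tangent.

Since $O$ is connected, a curve of $\mathcal C$ passes through any prescribed point in any prescribed direction. Using small translates of such curves and letting $\varepsilon\to0$, we find that $DG$ is symmetric in $O$ as a distribution. As $G$ is bounded and $m\ge2$, the same holds across $0$. So $G$ is a gradient on $\operatorname{int}D$, a contradiction.

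Transport $\Phi$ by the diffeomorphism furnished by the claim. This changes nothing near $0$ or near $\partial D$. We may now assume that $\Gamma$ meets $Z$ in zero length and that $\oint_\Gamma G>0$.

*Step 2: correcting $G$ near the circle.* The function
$$k(\theta):=\min\{\langle\zeta,\partial_\theta\rangle:\zeta\in G(\theta,0)\}$$
is bounded and lower semicontinuous, and its integral is positive. So there is a continuous $\nu<k$ with $\oint\nu\,d\theta=0$. Near $\Gamma$, define $g_0:=-\int_0^\theta\nu$. Then $\langle\zeta+\nabla g_0,\partial_\theta\rangle>0$ for all $\zeta\in G(x)$, first on $\Gamma$ and then, by upper semicontinuity, near $\Gamma$. Also $\langle\nabla\Phi,\partial_\theta\rangle=0$ there.

Extend the two local definitions of $g_0$ to one $C^1$ function. Then (2.3) holds on $W\setminus\{0\}$, where $W=W_0\cup W_1$ and $W_0,W_1\subset\operatorname{int}D$ are disjoint open neighborhoods of $0$ and $\Gamma$.

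*Step 3: the global perturbation.* Take a smooth $\beta:\mathbb R^m\to[0,1]$ that vanishes near $0$ and equals $1$ outside a compact subset of $W_0$. For $M_1,M_2>0$ put
$$g:=g_0+M_1\beta\Phi+M_2\Phi^3 .$$
Since $\Phi$ is Lipschitz near $0$ and $\Phi(0)=0$, the function $g$ is $C^1$ and $\nabla g(0)=-\xi$. Away from $0$,
$$\nabla g=\nabla g_0+(M_1\beta+3M_2\Phi^2)\nabla\Phi+M_1\Phi\nabla\beta .$$

On the compact set $D\setminus W$ we have $\beta=1$ and $\nabla\Phi\ne0$. Fix $M_1$ so large that, for all $M_2$, we have $\langle\zeta+\nabla g,\nabla\Phi\rangle>0$ for $\zeta\in G(x)$ on this set, and the required inequality holds on $\partial D$. At the points of $W\setminus\{0\}$ where $\nabla\beta=0$, condition (2.3) excludes zeros of $G+\nabla g$.

It remains to treat the compact set $T=\operatorname{supp}\nabla\beta\subset W_0\setminus\{0\}$. Suppose that there are zeros $x_j\in T$ for values $M_{2,j}\to\infty$. Since $\nabla\Phi\ne0$ on $T$, the numbers $M_{2,j}\Phi(x_j)^2$ are bounded. Hence $\Phi(x_j)\to0$, and the term $M_1\Phi\nabla\beta$ disappears in the limit. A limit point of $(x_j)$ then violates (2.3). So every large $M_2$ works. □

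### 2.3 Hiding a Saddle in a Cusp

Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$ and $a=y_1$. Let $e_t$ and $e_a$ be the corresponding unit vectors.

**Lemma 2.9.** *Let $n\ge3$, let $F$ be tame, and let $0\in\Sigma$. Suppose that $(e_t,\xi)\in\Lambda$ and that $\xi$ minimizes $\langle\cdot,e_a\rangle$ on $\bar F(0)$. Then $\bar F$ admits a saddle with value $\xi$.*

*Proof.* We may assume that $\xi=0$, since the term $-\langle\xi,\Theta(x)\rangle$ can be added to $g_0$ at the end. All statements below concern a sufficiently small neighborhood of $0$.

*Step 1: straightening an arc.* Curve selection gives a definable arc $(t,\eta(t))$, $t>0$, outside $\Sigma$, with $\eta(t)/t\to0$ and $F(t,\eta(t))\to0$. For small $t$ the function $\eta$ is $C^2$, and $\eta'(t)\to0$. Set $\eta=0$ for $t\le0$, and put
$$\Theta(t,y):=(t,y+\eta(t)),\qquad G:=D\Theta^T(\bar F\circ\Theta).$$
Near the positive $t$-axis, $G$ is single-valued and $C^1$. Write $G(t,0)=(u(t),b(t))$. These functions are definable, are $C^2$ for small $t$, and tend to $0$. Moreover $tb'(t)\to0$: each component has a limit by monotonicity, and a nonzero limit would make $b$ unbounded.

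*Step 2: a perturbation without zeros.* Let $\kappa$ be a smooth compactly supported function on $\mathbb R^{n-1}$ that equals $1$ near $0$. Put
$$g_1(t,y):=-\int_0^tu-\kappa(y/t)\langle b(t),y\rangle\quad(t>0),$$
and $g_1=0$ for $t\le0$. Then $g_1$ is $C^1$, $\nabla g_1(0)=0$, and $G+\nabla g_1=0$ on the positive $t$-axis.

By hypothesis and upper semicontinuity, the $a$-components of $G(x)+\nabla g_1(x)$ are at least $-o(1)$ as $x\to0$. Choose a smooth increasing concave $\rho>0$ with $\rho(0+)=0$ such that they exceed $-\rho(\|x\|)$ for $x\ne0$. Note that $s\rho'(s)\le\rho(s)$. Hence $g_2:=g_1+\rho(\|x\|)a$ is $C^1$, with $\nabla g_2(0)=0$. The mapping $R:=G+\nabla g_2$ satisfies
$$\langle\zeta,e_a\rangle>0\quad(\zeta\in R(x),\ x\ne0),\qquad R(t,0)=\rho(t)e_a\quad(t>0). \tag{2.4}$$
Since $R$ is $C^1$ near the positive axis, there is a continuous $C(t)\ge1$ with
$$\|R(t,y)-\rho(t)e_a\|\le C(t)\|y\|\quad\text{if }\|y\|\le1/C(t). \tag{2.5}$$

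*Step 3: the cusp.* Choose a smooth decreasing function $\lambda$ on $(0,t_0]$ with $\lambda(t)\ge C(t)/(t\rho(t))$. Define $w$ by $w(0)=0$ and $w'(t)=\exp(-\int_t^{t_0}\lambda)$. For $s<t$ we have $w'(s)\le w'(t)e^{-\lambda(t)(t-s)}$. Therefore
$$0<w'\le1,\qquad w\le w/w'\le t\rho(t)/C(t). \tag{2.6}$$

By [17, Lemma 8.2], for $0\le j<d$ there is a smooth function on $\mathbb R^d$ that equals the first coordinate outside a compact set and has exactly two critical points. These are nondegenerate, of indices $j$ and $j+1$, and the first has the smaller value. Apply this with $j=1$ and $d=n-1\ge2$.

After translating, subtracting a constant and rescaling, we obtain a function $\psi$ such that $\phi(Y):=\psi(Y)-Y_1$ is supported in $\|Y\|<1$. Its critical value of index $1$ is negative, and its critical value of index $2$ is positive. For $t>0$ put $Y=y/w(t)$ and
$$H:=a+w(t)\phi(Y),\qquad g_0:=g_2+\rho(t)w(t)\phi(Y).$$
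For $t\le0$ put $H=a$ and $g_0=g_2$. By (2.6), $H$ is Lipschitz and smooth off $0$, and $g_0$ is $C^1$ with $\nabla g_0(0)=0$.

*Step 4: verification of (2.2).* Outside the cusp $\{t>0,\ \|Y\|\le1\}$, both $\nabla H$ and all elements of $G+\nabla g_0$ have positive $a$-component, by (2.4).

Inside the cusp put $J_0=\psi(Y)-\langle Y,\nabla\psi(Y)\rangle$ and $J_1=\nabla\psi(Y)$. The vector $(J_0,J_1)$ is bounded away from zero, because the critical values of $\psi$ are nonzero. Differentiating and using (2.5) and (2.6), we obtain, uniformly as $t\downarrow0$,
$$\nabla H=(w'J_0,\ J_1),\qquad G+\nabla g_0=\rho(t)\big(w'(J_0+o(1)),\ J_1+o(1)\big).$$
Both vectors have positive inner product with $(J_0/w',J_1)$. This proves (2.2).

*Step 5: $H$ is a saddle model.* Take $E(t,y)=(e(t,y),y)$, where $e=w/w'$ in the cusp and $e=t$ outside $\{t>0,\ \|Y\|\le2\}$. In between, let $e$ be a smooth convex combination of the two. Then $|e|\le|t|$, $te>0$ for $t\ne0$, and $\langle\nabla H,E\rangle=H$. So (a) holds.

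For small $t_1>0$ put $w_1=w(t_1)$ and
$$S:=\{t^2/t_1^2+h(\|y\|^2)=1\}.$$
Here $h$ is smooth, vanishes on $[0,w_1^2]$, has $h''>0$ afterwards, and satisfies $h(4w_1^2)=1$. The field $E$ points strictly outward on $S$.

The cusp meets $S$ in the disc $\{t=t_1,\ \|y\|\le w_1\}$, where $H=w_1\psi(y/w_1)$. Elsewhere on $S$ we have $H=a$. Its only critical points there are a negative nondegenerate minimum and a positive maximum. Thus (b) holds. □

## 3 Stability of the Variational Inequality Property

### 3.1 Perturbed by a Gradient

**Theorem 3.1.** *Let $n\ne2$, and let $F$ be tame on the open convex set $\Omega\subset\mathbb R^n$. Then $F+\nabla g$ has the variational inequality property for every $g\in C^1(\Omega)$ if and only if (U) or (P) holds.*

*Proof.* Sufficiency is Proposition 2.2. Assume that every $F+\nabla g$ has the variational inequality property. Constants are gradients, so Lemma 2.3 applies.

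Suppose first that $F=\nabla f$ almost everywhere, with $f$ locally Lipschitz. Then $f$ is $C^1$ outside $\Sigma$. Fix $x$. For almost every $v$, the ray $x+\mathbb R_+v$ meets $\Sigma$ in a finite set. For such $v$, Lemma 2.3 gives
$$f'(x;v)=\lim_{s\downarrow0}\langle F(x+sv),v\rangle\le\sigma_{F(x)}(v).$$
Both sides of the inequality in (P) are continuous in $v$, so (P) holds. This settles $n=1$, where every tame mapping is a gradient.

Now let $n\ge3$, and suppose that $F$ is not a gradient and that (U) fails. After a translation, $0\in\Sigma$ and $\bar F(0)\not\subset F(0)$. Put
$$\mu(p):=\min_{\xi\in L(0)}\langle p,\xi\rangle,\qquad P:=\Big\{p\in\mathbb S^{n-1}:\mu(p)<\min_{\zeta\in F(0)}\langle p,\zeta\rangle\Big\}.$$
The set $P$ is open, and it is nonempty by separation.

*Case 1: there are $p\in P$ and $(v,\xi)\in\Lambda$ with $\langle p,\xi\rangle=\mu(p)$ and $v\ne\pm p$.*

Here $\xi\notin F(0)$. Choose an invertible matrix $A$ with $Ae_t=v$ and $Ae_a=p$. Replace $F(x)$ by $A^TF(Ax)$ and $\xi$ by $A^T\xi$. This preserves tameness, gradients and solvability. By Lemma 2.9, $\bar F$ admits a saddle with value $\xi$. Lemma 2.8 then gives a gradient satisfying (2.1) with $\Pi=\mathbb R^n$. By Lemma 2.5, some gradient perturbation has no solution, a contradiction.

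*Case 2: Case 1 does not occur.*

The set $P_0=P\cap V\cap(-V)$ is open and nonempty. Let $p\in P_0$ and $(v,\xi)\in\Lambda$ satisfy $\langle p,\xi\rangle=\mu(p)$, so that $v=\pm p$. If $v=-p$, then $\langle\ell(v),v\rangle=-\mu(p)>\sigma_{F(0)}(v)$, contrary to Lemma 2.3. Hence, for all $p\in P_0$,
$$\langle p,\ell(p)\rangle=\mu(p),\qquad\langle p,\xi\rangle>\mu(p)\quad\text{if }(v,\xi)\in\Lambda,\ v\ne p. \tag{3.1}$$

We claim that some two-dimensional subspace $\Pi$ meets $P_0$, satisfies $\dim(\Sigma\cap\Pi)\le1$, and is such that $\pi F$ is not a gradient on $\Omega\cap\Pi$.

Suppose not, and put $f(x)=\int_0^1\langle F(sx),x\rangle\,ds$. This function is defined almost everywhere and is locally bounded. Fix $p\in P_0$. Almost every two-dimensional subspace $\Pi$ containing $p$ satisfies the dimension condition. On each of them, the potential of $\pi F$ that vanishes at $0$ agrees almost everywhere with $f$, by integration along rays. Fubini's theorem gives $\partial_pf=\langle F,p\rangle$ as distributions on $\Omega$. Since $P_0$ spans $\mathbb R^n$, the mapping $F$ is a gradient. This contradiction proves the claim.

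Fix such a plane $\Pi$ and a vector $p\in\Pi\cap P_0$. Choose $0<c<c'<1$ so that the cap $\{v\in\mathbb S^{n-1}:\langle v,p\rangle\ge c\}$ lies in $P_0$. By (3.1) and compactness, there is $\delta>0$ such that $\langle p,\xi\rangle\ge\mu(p)+2\delta$ for all $\xi\in F(0)$, and also for all $(v,\xi)\in\Lambda$ with $\langle v,p\rangle\le c$.

Put $\xi_0=\ell(p)+\delta p$. Then $\pi\xi_0\notin\pi F(0)$. For $(v,\xi)\in\Lambda$,
$$\begin{aligned}\langle v,p\rangle\le c\ &\Longrightarrow\ \langle\xi-\xi_0,p\rangle\ge\delta,\\ \langle v,p\rangle\ge c\ &\Longrightarrow\ \langle\xi-\xi_0,v\rangle=\mu(v)-\langle\ell(p),v\rangle-\delta\langle p,v\rangle\le-\delta c .\end{aligned} \tag{3.2}$$

On $\Pi$ define $H(x)=-\|x\|+c'\langle p,x\rangle$. This is a saddle model with $E(x)=x$: on each circle centered at $0$ it is negative and has just one minimum and one maximum, both nondegenerate.

Let $x\in\Pi\setminus\{0\}$ be small, and let $\zeta\in\bar F(x)$. If $\langle x,p\rangle\le c\|x\|$, then (3.2) gives $\langle\zeta-\xi_0,p\rangle>0$, and also $\langle\nabla H(x),p\rangle>0$. Otherwise (3.2) gives $\langle\zeta-\xi_0,x\rangle<0$, and also $\langle\nabla H(x),x\rangle<0$.

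Thus $\pi\bar F|_\Pi$ admits a saddle with value $\pi\xi_0$, with $\Theta$ the identity and $g_0(x)=-\langle\xi_0,x\rangle$. Lemmas 2.8 and 2.5 again give a gradient perturbation without a solution, a contradiction. □

A single-valued mapping satisfies (U) exactly when it is continuous. For a locally Lipschitz function on $\mathbb R^n$, Dini and Fréchet supergradients coincide. This gives the following form of the theorem.

**Corollary 3.2.** *Let $n\ne2$, and let $F:\Omega\to\mathbb R^n$ be locally bounded and semialgebraic. Then $F+\nabla g$ has the variational inequality property for every $g\in C^1(\Omega)$ if and only if $F$ is continuous or there is a locally Lipschitz $f$ such that, at every $x\in\Omega$,*
$$f(y)\le f(x)+\langle F(x),y-x\rangle+o(\|y-x\|).$$

**Proposition 3.3.** *There is a locally bounded semialgebraic $F:\mathbb R^2\to\mathbb R^2$ that satisfies neither (U) nor (P), although $F+\nabla g$ has the variational inequality property for every $g\in C^1(\mathbb R^2)$.*

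*Proof.* Put $f(x)=x_2^3/(x_1^4+x_2^2)$ and $f(0)=0$. Since $|f(x)-x_2|\le x_1^2/2$, the function $f$ is differentiable everywhere, with $\nabla f(0)=(0,1)$. Its gradient is locally bounded. It is discontinuous at $0$, because it vanishes on the rest of the $x_1$-axis. Let
$$F(x):=\nabla f(x)+\big(0,\max\{x_1-1,0\}\big).$$
Then (U) fails. So does (P), since $F$ is not a gradient.

Suppose that $\mathrm{VI}(F+\nabla g,D)$ has no solution. Then $0\in D$ by [8]. A partition of unity gives a locally Lipschitz $y:D\setminus\{0\}\to D$ with
$$\langle F(x)+\nabla g(x),y(x)-x\rangle<0.$$
Multiply $y(x)-x$ by a factor in $(0,1]$ that vanishes fast enough at $0$. This produces a Lipschitz field $X$ on $D$ whose only zero is $0$. With $p_D$ the metric projection onto $D$, consider the planar flow
$$\dot x=p_D(x)+X(p_D(x))-x .$$
Since $p_D(x)+X(p_D(x))\in D$, the distance to $D$ decays at least like $e^{-t}$. So $D$ is forward invariant and contains every bounded backward orbit. The origin is the only equilibrium. Its index is $1$, as one sees on large circles.

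Near $0$, the function $f+g$ decreases strictly along nonconstant orbits in $D$. Hence $\{0\}$ is an isolated invariant set. By Bendixson's index formula [7, Chapter VII], a planar equilibrium of index $1$ that is an isolated invariant set is an attractor or a repeller.

If $0$ is an attractor, it is a local minimizer of $f+g$ on $D$. If it is a repeller, it lies in the interior of $D$ and is a local maximizer. Since $f+g$ is differentiable at $0$, in both cases $0$ solves $\mathrm{VI}(F+\nabla g,D)$, a contradiction. □

**Remark 3.4.** The dichotomy is global. For $n\ge3$, the mapping $-\operatorname{sign}(x_1)e_1$ satisfies (P). Add to it a continuous semialgebraic mapping that is not a gradient and is supported far from $\{x_1=0\}$. The sum satisfies (U) or (P) near every point. By Theorem 3.1, some gradient perturbation nevertheless destroys its variational inequality property.

Definability cannot be dropped. For $n\ge2$, let $F(x)=\sin(1/\|x\|)e_1$ and $F(0)=0$. This mapping satisfies neither (U) nor (P). Replacing it by $0$ on $\{\|x\|<1/(k\pi)\}$ gives a continuous mapping $F_k$. For continuous $q$, either some solution of some $\mathrm{VI}(F_k+q,D)$ solves $\mathrm{VI}(F+q,D)$, or these solutions tend to $0$, which is then a solution.

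### 3.2 Perturbed by a Continuous Mapping

**Theorem 3.5.** *Let $n\ge2$, and let $F$ be tame on the open convex set $\Omega\subset\mathbb R^n$. Then $F+q$ has the variational inequality property for every continuous $q$ if and only if $F$ is upper semicontinuous.*

*Proof.* Sufficiency is Proposition 2.2. If (U) fails, we may assume that $\bar F(0)\not\subset F(0)$. Choose a unit vector $p$ and a point $\xi\in L(0)\setminus F(0)$ that minimizes $\langle p,\cdot\rangle$ on $\bar F(0)$.

Curve selection gives a continuous arc $\gamma(s)\notin\Sigma$, $0<s\le s_0$, with $\|\gamma(s)\|=s$ and $F(\gamma(s))\to\xi$. Take $s_0$ so small that $D=\{\|x\|\le2s_0\}$ lies in $\Omega$. On the sphere of radius $s$, choose a cap around $\gamma(s)$ that depends continuously on $s$, misses $\Sigma$, and satisfies $\|F-F(\gamma(s))\|\le s$.

There is a continuous unit vector field $\vartheta$ on $\{0<\|x\|\le s_0\}$ that equals $p$ outside these caps and has degree one on each sphere. By Hopf's degree theorem [11, Chapter 5], it extends to $\mathbb R^n\setminus\{0\}$ with $\vartheta(x)=x/\|x\|$ for $\|x\|\ge2s_0$. By construction,
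$$\liminf_{x\to0}\ \min_{\zeta\in\bar F(x)}\langle\zeta-\xi,\vartheta(x)\rangle\ge0.$$
Choose a continuous $\lambda\ge0$ with $\lambda(0)=0$ and $\lambda(2s_0)$ large, such that $\lambda(\|x\|)$ plus this minimum is positive on $D\setminus\{0\}$. Then
$$q(x):=-\xi+\lambda(\|x\|)\vartheta(x),\qquad q(0):=-\xi,$$
is continuous and satisfies (2.1) with $\Pi=\mathbb R^n$. Lemma 2.5 completes the proof. □

### 3.3 Perturbed by a Constant

We return to the setting of [16, Theorem 3.3]. Let $K$ be nonempty, closed and convex, and put $K_r=\{x\in K:\|x\|\le r\}$. The barrier cone $\operatorname{barr}(K)$ consists of the vectors $q$ with $\sup_{x\in K}\langle q,x\rangle<\infty$. The coercivity condition used there is the following; see [5] for related conditions.

**(B1)** For some $r>0$, each $x\in K\setminus K_r$ admits $y\in K_r$ with $\sigma_{F(x)}(y-x)\le0$.

That theorem asserts that (B1) and the variational inequality property imply solvability of $\mathrm{VI}(F-\varepsilon q,K)$ for $q\in\operatorname{int}\operatorname{barr}(K)$ and small $\varepsilon>0$. An additional hypothesis is needed, even for quasimonotone hemicontinuous mappings.

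**Example 3.6.** Let $K=\{x\in\mathbb R^2:x_1+x_1^2\le x_2\le2x_1\}$, and put
$$F(x)=\Big(0,\frac{x_1^2}{x_2-x_1}\Big)\quad(x\ne0),\qquad F(0)=0.$$
This mapping is quasimonotone and continuous on every segment of $K$. Any minimizer of $x_2$ on a compact convex $D\subset K$ solves $\mathrm{VI}(F,D)$. Since $K$ is compact, (B1) holds and $\operatorname{barr}(K)=\mathbb R^2$.

Take $q=(1,0)$ and $0<\varepsilon<1$. For $F-\varepsilon q$, inequality (1.1) fails at $0$ with $y=(1,2)$. At the other points of the parabola, $F=(0,1)$ and it fails with $y=0$. At every remaining point it fails with $y$ vertically below. So $\mathrm{Sol}(F-\varepsilon q,K)=\emptyset$.

Either alternative of the dichotomy restores the conclusion. The argument of [16] then gives a bound independent of $\varepsilon$.

**Corollary 3.7.** *Let $K\subset\Omega$. Suppose that $F$ satisfies (U) or (P), and that (B1) holds. For each $q\in\operatorname{int}\operatorname{barr}(K)$ there is $R$ such that $\mathrm{VI}(F-\varepsilon q,K)$ has a solution of norm less than $R$ for every $\varepsilon>0$.*

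*Proof.* The support function of $K$ is bounded near $q$. Hence $\langle q,x\rangle\le C-\alpha\|x\|$ on $K$ for some $C$ and some $\alpha>0$. Take $R>r$ with $C-\alpha R+r\|q\|<0$.

By Proposition 2.2, some $x\in K_R$ and $\xi\in F(x)$ solve $\mathrm{VI}(F-\varepsilon q,K_R)$. If $\|x\|=R$, the point $y$ from (B1) gives
$$0\le\langle\xi-\varepsilon q,y-x\rangle\le\varepsilon(C-\alpha R+r\|q\|)<0 .$$
So $\|x\|<R$, and by convexity $x$ solves the problem on $K$. □

**Remark 3.8.** The necessity statements above concern tame mappings on open convex sets. We have not characterized stability under constant perturbations alone, nor stability under gradients in the plane.
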